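# The Worst Case of Lloyd-Type Greedy Deletion for the *k*-Means Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy deletion procedure of Ostrovsky, Rabani, Schulman, and Swamy places a center on every data point, and then alternates between deleting the cheapest center and taking a Lloyd step. Its known guarantee requires ε-separated data with a small ε. We determine its approximation ratio on arbitrary data. The ratio is $\Theta(\log^2 n)$ as a function of the number of points, and $2^{\Theta(k)}$ as a function of the number of clusters. The same authors' linear-time algorithm, which oversamples and then deletes, has ratio $\Theta(\log^2 k)$, asymptotically worse than that of *k*-means++. Our exponential lower bound holds on ε-separated instances for an absolute constant $\epsilon<1$, where the problem has a PTAS. Both algorithms therefore need strong separation, and no better analysis can remove this requirement.

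## 1. INTRODUCTION

*Overview.* A natural way to choose $k$ centers is to start with too many and discard the least useful. Ostrovsky et al. [2012] gave a Lloyd-type version of this idea: after each deletion, every surviving center moves to the centroid of the points it serves. They call a data set *ε-separated* if its optimal cost with $k$ centers is at most $\epsilon^2$ times its optimal cost with $k-1$. For small ε, they prove that greedy deletion followed by one clean-up step is a $(1+O(\epsilon^2))$-approximation. Applying it to a sample of $O(k)$ points gives their linear-time algorithm.

The deletion procedure never looks at ε, and its user will seldom know ε. We ask what it guarantees when the separation is weak or absent. There is reason for optimism. The known bad example for deletion without Lloyd steps strands a center far from the bulk of its cluster, and recentering repairs just this kind of defect. Moreover, any fixed $\epsilon<1$ suffices for a PTAS [Awasthi et al. 2010]. We obtain three results.

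(a) Greedy deletion has worst-case ratio $\Theta(\log^2 n)$. The linear-time algorithm has worst-case ratio $\Theta(\log^2 k)$, and the lower bound holds with probability one on $O(k)$ points. Both lower bounds persist if Lloyd's method is run to convergence after every deletion (Section 4).

(b) For each $k$, the ratio of greedy deletion is bounded independently of $n$ and of the dimension. The best such bound is $2^{\Theta(k)}$ (Sections 3 and 5).

(c) The effect of separation changes at a constant value of ε. For $\epsilon\le 1/49$, greedy deletion has ratio at most 81. For $\epsilon^2=1-10^{-5}$, its ratio is $2^{\Omega(k)}$, and the linear-time algorithm has no constant guarantee (Section 6).

Our contribution lies in the lower bounds; the upper bounds are short adaptations of known arguments. The difficulty in (b) is that one deletion raises the square root of the cost by at most twice the square root of the optimum, while Lloyd steps only lower the cost. We show that Lloyd steps can nevertheless collect many small increases and pass them up a chain of ever heavier points, like carries in a counter. We then build a gadget of bounded optimal cost that drives this counter for as long as we wish.

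*Literature and Problem Formulation.* For a set $X$ of $n$ points in Euclidean space and a center set $C$, let $\mathrm{cost}(C)=\sum_{x\in X}d(x,C)^2$. Let $\Delta_k^2(X)$ be the minimum over sets of $k$ centers. The *ratio* of a solution is its cost divided by $\Delta_k^2(X)$.

The closest earlier analysis is by Chrobak et al. [2006], who studied deletion without recentering for metric $k$-median. They placed its ratio between $\Omega(\log n/\log\log n)$ and $O(\log n)$, and their lower bound holds already for $k=1$. Hershkowitz and Kehne [2018] treat $k$-center. Costa and Farokhnejad [2025] and Cheng et al. [2026] extend the upper-bound argument to squared distances, allowing extra centers in the output. Our $O(\log^2 n)$ bound uses the same argument. In all these works the centers stay in place.

Fränti and Virmajoki [2006] proposed a close relative of greedy deletion as a practical heuristic. Awasthi et al. [2015] show that overseeding and pruning can fail to recover a planted clustering. We know of no earlier superconstant lower bound on the ratio of deletion with recentering. Ward's method, which merges whole clusters, behaves differently: it fails on ε-separated data for every $\epsilon>0$ [Großwendt et al. 2019].

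For comparison, $k$-means++ has expected ratio $\Theta(\log k)$ [Arthur and Vassilvitskii 2007]. It becomes a constant-factor approximation with $O(k)$ centers [Aggarwal et al. 2009] or with $O(k)$ swaps [Choo et al. 2020], whereas its greedy variant has a worse guarantee [Grunau et al. 2023]. Our counter borrows from Vattani [2011] the idea of a chain of geometrically scaled gadgets that are repeatedly reset. His chain makes Lloyd's method slow, and ours accumulates cost.

## 2. PRELIMINARIES

Points may carry positive weights, in which case sums, sizes, and centroids are weighted. We write $\mathrm{ctr}(S)$ for the centroid of $S$, and we use the standard identity
$$\sum_{x\in S}\|x-z\|^2=\Delta_1^2(S)+|S|\,\|z-\mathrm{ctr}(S)\|^2.$$
For an optimal clustering, $X_i$, $c_i$ and $n_i$ denote the clusters, their centers and their sizes. We set $r_i^2=\Delta_1^2(X_i)/n_i$ and $D_i=\min_{l\ne i}\|c_i-c_l\|$. A *fresh* vector is a unit vector in a new dimension.

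The *Voronoi set* of a center $y\in C$ consists of the points assigned to $y$ as their nearest center. The *deletion cost* of $y$ is $\mathrm{cost}(C\setminus\{y\})-\mathrm{cost}(C)$.

*Greedy Deletion* [Ostrovsky et al. 2012, Section 4.1.2]. Set $C=X$, and repeat the following while $|C|>k$.

1. Remove a center of least deletion cost.
2. Compute the Voronoi sets of the remaining centers, and move each center to the centroid of its set.

*The Linear-Time Algorithm* [Ostrovsky et al. 2012, Section 4.3]. The original sample size $N$ depends on ε. We allow any $N$ with $2k<N=O(k)$.

1. Draw a pair of points with probability proportional to their squared distance. Draw each further point with probability proportional to its squared distance from the sample, until the sample has $N$ points or exhausts $X$.
2. Replace each Voronoi set of the sample by its centroid, weighted by its size. Run greedy deletion on these weighted points.
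3. (*Ball step.*) Around each center, take the ball whose radius is one third of the distance to the nearest other center. Move the center to the centroid of the points of $X$ in this ball.

A center whose set or ball is empty stays where it is. Our theorems hold for every way of breaking ties.

## 3. UPPER BOUNDS

The first lemma is the averaging argument of Chrobak et al. [2006].

**LEMMA 3.1.** *Let $|C|>j$, $\Delta=\Delta_j(X)$ and $\mathrm{cost}(C)=K^2$. Some center has deletion cost at most $\big((K+2\Delta)^2-K^2\big)/(|C|-j)$.*

PROOF. Let $C^*\subseteq C$ consist of a nearest center to each of the $j$ optimal centers. For $x\in X_i$, we have $d(x,C^*)\le 2\|x-c_i\|+d(x,C)$. Minkowski's inequality gives $\mathrm{cost}(C^*)\le(K+2\Delta)^2$. Deleting $y\notin C^*$ costs no more than reassigning its Voronoi set to $C^*$. These reassignment costs add up to at most $\mathrm{cost}(C^*)-K^2$. □

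The next lemma is a version, in terms of cost, of the invariant in Ostrovsky et al. [2012, Lemmas 4.7–4.9].

**LEMMA 3.2.** *If $2\le j\le k$ and $\Delta_j(X)\le\Delta_{j-1}(X)/49$, then $\mathrm{cost}(C)\le81\Delta_j^2(X)$ after every iteration.*

PROOF. Fix an optimal $j$-clustering and let $\Delta=\Delta_j(X)$. Reassigning $X_i$ to the optimal center nearest to $c_i$ shows that $n_iD_i^2\ge\Delta_{j-1}^2(X)-\Delta^2\ge(48\Delta)^2$.

Suppose the bound holds before an iteration, and let $C'$ be the center set after the deletion. Lemma 3.1 gives $\mathrm{cost}(C')\le(11\Delta)^2$. Hence $\sqrt{n_i}\,d(c_i,C')\le12\Delta$, and so $d(c_i,C')\le D_i/4$.

Let $x\in X_i$ be assigned to $y\in C'$, and let $c_l$ be the optimal center nearest to $y$. If $l\ne i$, then
$$\|c_i-c_l\|\le2\|y-c_i\|\le4\|x-c_i\|+2d(c_i,C')\le4\|x-c_i\|+\tfrac12\|c_i-c_l\|.$$
So $\|x-c_l\|\le9\|x-c_i\|$, and this also holds if $l=i$. Serving each Voronoi set from its corresponding $c_l$ thus costs at most $81\Delta^2$. Serving it from its centroid costs no more. □

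**THEOREM 3.3.** *On any weighted set of $n>k$ points, greedy deletion has ratio at most*
$$\min\big\{(4+3\ln(n-k))^2,\ \ 81\cdot2401^{k-1}\big\}.$$

PROOF. Let $\Delta=\Delta_k(X)$ and $\Phi=\mathrm{cost}(C)+\Delta^2$. By Lemma 3.1, an iteration raises $\Phi$ by at most $6\Delta\sqrt\Phi/(|C|-k)$. It therefore raises $\sqrt\Phi$ by at most $3\Delta/(|C|-k)$. Summing gives the first bound.

For the second, let $j\le k$ be the largest index satisfying the hypothesis of Lemma 3.2, or $j=1$ if there is none. Then $\Delta_j^2(X)\le2401^{k-j}\Delta^2$. If $j\ge2$, apply the lemma. If $j=1$, note that the cost after a Lloyd step is at most $\Delta_1^2(X)$. □

## 4. THE DEPENDENCE ON *n*

Our instance consists of $k$ large sets, called bricks, whose points all lie close to the same $k$ locations. Each brick is slightly translated, so that the procedure contracts it to its centroid without mixing it with the others. Orthogonal translations alone would give a logarithmic ratio. To gain the second logarithm, we also translate each brick toward its own centroid. The coordinates that have already been contracted then magnify the effect of the translation.

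### 4.1. Bricks

Fix integers $m_1,\dots,m_S\ge2$ and lengths $\ell_1<\dots<\ell_S$. A *brick* is a translate of $U_1+\dots+U_S$, where $U_s$ is the vertex set of a regular simplex with $m_s$ vertices and edge length $\ell_s$. The simplices lie in mutually orthogonal subspaces.

An *$s$-face* is obtained by fixing the summands in $U_{s+1},\dots,U_S$. A *partial $s$-face* is a nonempty union of $(s-1)$-faces within one $s$-face. Every point of an $(s-1)$-face lies at squared distance
$$v_s=\sum_{r<s}\frac{\ell_r^2}{2}\Big(1-\frac1{m_r}\Big)$$
from the centroid of that face.

**LEMMA 4.1.** *Let $X$ be a union of bricks with the same parameters, all points having equal weight. Suppose that for every $s$, every point $x$, and every partial $s$-face $F$ of a brick not containing $x$,*
$$\|x-\mathrm{ctr}(F)\|^2>v_s+\ell_s^2.\tag{*}$$
*Suppose also that the points of a deleted face all break ties alike; no such tie occurs if every $m_s=2$. Then greedy deletion passes through the partitions into $s$-faces for $s=1,\dots,S$. Every intermediate solution is a fixed point of Lloyd's method.*

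PROOF. Start from the partition into $(s-1)$-faces. Call these faces *units*, and let $\mu$ be their weight. We show by induction that each $s$-face is divided into units and at most one union of $i\ge2$ units.

Subtract $v_s$ from all squared distances. Within an $s$-face:

- A point of a unit is at $0$ from its own center, at $\frac{\ell_s^2}{2}(1+\frac1i)$ from the center of the union, and at $\ell_s^2$ from the centers of the other units.
- A point of the union is at $\frac{\ell_s^2}2(1-\frac1i)$ from its own center, and at $\ell_s^2$ from the centers of the units.

Centers of other $s$-faces are at more than $\ell_s^2$, by (\*) or because $\ell_{s+1}>\ell_s$. So every point strictly prefers its own center.

A unit has deletion cost at most $\mu\ell_s^2$. A union has deletion cost at least $\mu(i+1)\ell_s^2/2>\mu\ell_s^2$. Hence a unit is deleted as long as one remains. It joins the union in its $s$-face, or another unit of that face if there is no union yet. □

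The proof tolerates additional points and centers under three conditions. These points must keep their centers, these centers must satisfy (\*) in place of $\mathrm{ctr}(F)$, and their deletion costs must exceed $\ell_S^2$ times the weight of a brick. We use this extension in Section 5.

### 4.2. The Instance

Let $T=16^I$ for an integer $I\ge1$. Divide the indices $s$ into consecutive *blocks*, numbered $i=I,I-1,\dots,0$ in this order. Block $i$ has $T/2^i$ indices. For $s$ in block $i$, set
$$m_s=2^{7+i},\qquad \delta_s=2^{15}4^i/T,\qquad \beta_s\in[4^{-i},2\cdot4^{-i}),$$
with the $\beta_s$ strictly increasing.

Give index $s$ a set of $2m_s$ fresh vectors, arranged in $m_s$ pairs. Let $G$ be the set of all sums $\sum_s\beta_se_s$, where $e_s$ is one of the vectors of index $s$. Its size $k_0$ satisfies
$$\log_2k_0=\sum_iT2^{-i}(8+i)\le18T.$$

Each block has exactly $128T$ pairs. A word $\tau\in\{0,1\}^{128T}$, used once in each block, selects one vector from every pair. Let $A_s(\tau)$ be the set of $m_s$ vectors selected at index $s$, and let $a_s(\tau)$ be its centroid.

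Choose $k_0$ words at pairwise Hamming distance at least $32T$. A greedy choice succeeds, because by Hoeffding's inequality each word excludes at most a fraction $e^{-16T}<2^{-18T}$ of all words. For each chosen word, take a fresh vector $g_\tau$ and form the brick
$$B_\tau=z_\tau+\sum_s\beta_sA_s(\tau),\qquad z_\tau=\frac{2}{\sqrt T}\,g_\tau+\sum_s\delta_s\beta_sa_s(\tau).$$
Its edge lengths satisfy $\ell_s^2=2\beta_s^2$. The union $X$ of these bricks has $n_0\le k_0^2\le2^{36T}$ points.

*Analysis.* We have $\|a_s(\tau)\|^2=1/m_s$. Each pair of index $s$ on which $\tau$ and $\tau'$ differ contributes $2/m_s^2$ to $\|a_s(\tau)-a_s(\tau')\|^2$. Summing over the indices of block $i$, for distinct chosen words,
$$\sum_s\beta_s^2\|a_s(\tau)\|^2\le2^{-5}T\,64^{-i},\qquad \sum_s\beta_s^2\|a_s(\tau)-a_s(\tau')\|^2\ge2^{-8}T\,64^{-i}.\tag{1}$$

**LEMMA 4.2.** *The bricks $B_\tau$ satisfy* (\*), *and $\|z_\tau\|^2=O(1/T)$.*

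PROOF. By (1), $\|z_\tau\|^2\le4/T+\sum_i2^{25}4^{-i}/T=O(1/T)$.

Let $x\in B_\tau$, and let $F$ be a partial $s$-face of another brick $B_{\tau'}$. Fix $r<s$ and write $a=a_r(\tau)$, $a'=a_r(\tau')$ and $\delta=\delta_r$. The component of $x-\mathrm{ctr}(F)$ at index $r$ is $\beta_r(e+\delta a-(1+\delta)a')$ for some $e\in A_r(\tau)$. Expanding gives
$$\|e+\delta a-(1+\delta)a'\|^2=\|e-a\|^2+(1+\delta)\big(\|e-a'\|^2-\|e-a\|^2\big)+\delta(1+\delta)\|a-a'\|^2.$$
The middle term is nonnegative, since $\|a\|=\|a'\|$ and $\langle e,a'\rangle\le1/m_r=\langle e,a\rangle$. Therefore
$$\|x-\mathrm{ctr}(F)\|^2\ge v_s+\frac8T+\sum_{r<s}\delta_r\beta_r^2\|a_r(\tau)-a_r(\tau')\|^2.$$

Let $s$ lie in block $i$, so that $\ell_s^2<8\cdot16^{-i}$. If $i=I$, the term $8/T$ proves (\*). Otherwise the sum includes all of block $i+1$, which by (1) contributes at least $2^7\cdot16^{-(i+1)}=8\cdot16^{-i}$. □

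**THEOREM 4.3.** *For all $n>k$, there is a set of $n$ points on which greedy deletion has ratio $\Omega(\log^2\min\{k,n-k\})$. Hence its worst ratio on $n$ points is $\Theta(\log^2n)$.*

PROOF. First take $n=n_0$ and $k=k_0$. To remove the ties in Lemma 4.1, multiply the vectors of each index by distinct factors very close to 1. The points of a deleted unit now share a unique nearest center. The other comparisons in that proof were strict, and so are preserved.

The procedure ends with the $k_0$ centroids of the bricks. Block 0 alone makes every point pay at least $T/2$. With $G$ as the center set, every point pays $O(1/T)$. The ratio is $\Omega(T^2)$.

For general $n$ and $k$, choose the largest $T=16^I$ with $2^{36T}<\min\{k,n-k\}$; if there is none, the claim is trivial. Add $k-k_0$ points very far from the instance and from one another. Bring the total to $n$ by adding points in a tiny ball around one of them. The procedure first reduces this ball to one center, and then runs as before. □

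### 4.3. The Linear-Time Algorithm

For the upper bound we adapt the sampling argument of Aggarwal et al. [2009].

**LEMMA 4.4.** *With probability at least $1-e^{-k/3}$, the sample has cost at most $10^6\Delta_k^2(X)$.*

PROOF. Call $X_i$ *settled* if some sampled point lies within $100r_i$ of $c_i$. Settled clusters together cost at most $10001\Delta_k^2(X)$.

Suppose $X_i$ is unsettled, and let $\rho$ be the distance from $c_i$ to the sample. Then $X_i$ costs at most $1.0001n_i\rho^2$. By Markov's inequality, its points within $5r_i$ of $c_i$ cost at least $0.96\cdot0.95^2n_i\rho^2$.

So while the total cost exceeds $10^6\Delta_k^2(X)$, each draw after the first settles a new cluster with probability at least $0.85$. At least $2k$ such draws are available, and $k$ successes suffice. Hoeffding's inequality completes the proof. □

**THEOREM 4.5.** *On every input, the linear-time algorithm has ratio $O(\log^2k)$ with probability at least $1-e^{-k/3}$. On some input with $O(k)$ points, it has ratio $\Omega(\log^2k)$ with probability one.*

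PROOF. Assume the event of Lemma 4.4. Passing from $X$ to the weighted instance changes the square root of the cost of any center set by at most $10^3\Delta_k(X)$, by Minkowski's inequality. Theorem 3.3 then gives ratio $O(\log^2N)$ after the deletions.

The ball step loses at most a factor of 4. The total cost of the points inside a ball does not increase, and a point outside has its distance to its center at most doubled.

For the lower bound, use Theorem 4.3 with $n=N$, so that every point is sampled. By (1) and Lemma 4.2, the centroids of the bricks have norm below $\sqrt T/5$ for large $T$. Every data point is at distance at least $\sqrt{T/2}$ from them. Their balls are therefore empty, and they do not move. □

## 5. THE DEPENDENCE ON *k*

The construction has two stages. In Section 5.1, we define a game on $k$ weighted points and play it so as to reach exponential cost. In Section 5.2, we add points that force greedy deletion to follow any prescribed play.

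### 5.1. A Counter Made of Lloyd Steps

A *skeleton* is a weighted set $Y$ of $k$ points in a Euclidean space $E$. It contains three points $a$, $b=a+5g$ and $b'=a-5g$ of weight 1, where $g$ is a unit vector orthogonal to $Y\setminus\{b,b'\}$.

A *state* is a partition of $Y$ together with the set $Z$ of its centroids. It is *proper* if each point has a unique nearest center and each center is nearest to some point. It is *stable* if, in addition, each point's nearest center is its own. A *play* starts from the partition into singletons and uses three kinds of moves.

- **Lloyd.** In a proper state, replace the partition by the Voronoi partition.
- **Split $p$.** In a stable state with $d(p,Z)>0$ and $d(y,Z)<\|y-p\|$ for all $y\ne p$, make $p$ a singleton.
- **Pump.** In a stable state where $a,b,b'$ are singletons, merge these three clusters.

A Pump just removes the centers at $b$ and $b'$, and leaves a stable state. It is the only move that raises the cost, and it does so by 50.

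*The Skeleton.* Let $k\ge2003$, $L=\lfloor(k-3)/1000\rfloor$ and $\sigma=1/100$. Let $W\in[2\sigma^{-2},2\sigma^{-2}+1]$ be a rational number, chosen below.

Level 0 consists of $a$. Divide the $k-3$ points other than $a,b,b'$ among levels $1,\dots,L$, with at least 1000 in each. A point $p$ of level $\ell\ge0$ is located at
$$p=\sigma^\ell(f+2e_p),$$
where $f$ and all the $e_p$ are orthonormal. For $\ell\ge1$, its weight is $24W^{\ell-1}$.

Besides singletons, two kinds of clusters will occur. A *flat* cluster of level $\ell$ has between 2 and 900 points, all of level $\ell$. A *loaded* cluster of level $\ell$ has one *host* of level $\ell$ and some *guests* of level $\ell-1$. Its *load* $\theta>0$ is the guests' share of its weight. We require $\theta\le4\sigma$, so there are fewer than 900 guests.

Call a state *regular* if the following hold:

- The points $b$ and $b'$ are singletons, and every other cluster is a singleton, flat, or loaded.
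- Each level has at most one flat cluster and at most one loaded cluster.
- Every flat cluster has a lower level than every guest.

In a regular state, each of the levels $1,\dots,L$ contains a singleton.

**LEMMA 5.1.** *In a regular state, every point other than a host strictly prefers its own center. For a host of level $\ell<L$, the nearest other center is that of the loaded cluster of level $\ell+1$ if there is one, and otherwise that of a singleton of level $\ell+1$. The host strictly prefers this center to its own if its load is at least $3\sigma$.*

PROOF. Let $p$ have level $\ell$, and measure lengths in units of $\sigma^\ell$. The centers $b$ and $b'$ are at distance at least 5 from $p$, and can be ignored. Write any other center as $z=tf+v$ with $v\perp f$, and put $\psi(z)=(1-t)^2+\|v\|^2$. Then $\|p-z\|^2\le4+\psi(z)$, with equality if $p$ is outside the cluster of $z$.

A singleton, or a member of a flat cluster, is at squared distance less than 4 from its own center, so it stays. Now let $p$ be a host or a guest. Then no flat cluster has level $\ell$ or higher. Put $\psi_0=(1-\sigma)^2+4\sigma^2<0.99$. The possible centers are as follows.

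| Cluster | Estimate |
|---|---|
| loaded, level $\ell+1$ | $\psi\le(1-\theta)^2\psi_0+4\theta^2<\psi_0$ |
| singleton, level $\ell+1$ | $\psi=\psi_0$ |
| level at least $\ell+2$ | $t\le5\sigma^2$, so $\psi>0.99$ |
| level $\ell$ | $\Vert v\Vert\ge2(1-4\sigma)$, so $\psi>1$ |
| level below $\ell$ | $t\ge100$, so $\psi>1$ |

A guest belongs to the cluster in the first row, so it stays. For a host, the table identifies the nearest other center, which is at squared distance less than 5. The host's own center is at distance at least $\theta(1/\sigma-1)$, and this exceeds $\sqrt5$ when $\theta\ge3\sigma$. □

Two kinds of ties remain. First, a host of level at least 2 may be indifferent between staying and leaving. Each such tie equates two rational functions of $W$. They are not identical, since the host's own squared distance tends to 0 as $W\to\infty$ while the other is at least 4. We choose $W$ to avoid the finitely many solutions. A host of level 1 has load $1/25=4\sigma$, and always leaves.

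Second, the singletons of the next level are tied with one another. We replace $2e_p$ by $(2+\eta_p)e_p$ with distinct tiny $\eta_p>0$. This breaks these ties and preserves all strict inequalities.

**LEMMA 5.2.** *Some play ends in a stable state in which a point $p^*$ of level $L-1$ is at distance more than $2.1\sigma^{L-1}$ from every center. The play never splits $p^*$.*

PROOF. We play in rounds. A round starts in a stable regular state that has no flat clusters and in which $a$ is a singleton.

*Increment.* Pump, and then split $b$. The split is legal: $b'$ is closer to the center at $a$ than to $b$, and so is every other point except $b$. The cluster $\{a,b'\}$ now has its center at distance $2.5>\sqrt5$ from $a$, so $a$ prefers a singleton of level 1. No other point wants to move. A Lloyd move yields a regular state in which $a$ is a guest.

*Carry.* While the host that has just received a guest prefers another center, make a Lloyd move. Only this host moves. Indeed, there are no lower hosts, and each higher host has the same cluster and the same best alternative as at the start of the round.

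The departing host leaves its guests as a flat cluster or a singleton, and becomes a guest in a cluster of the next level. If that cluster was already loaded, its load was below $3\sigma$, because the round began in a stable state. The load grows by at most $1/W$. So the state remains regular, and when the carry stops it is stable.

*Reset.* Split the flat clusters into singletons, one point $p$ at a time. Each split is legal. In its own units, a member of a flat cluster is within distance less than 2 of its center, and at distance at least 2 from any other point. A host or guest is within $\sqrt5$ of its center, and at distance at least 99 from $p$. By Lemma 5.1, the state remains stable and regular.

Level 1 receives a guest in every round. If a level $\ell<L$ received infinitely many guests, its hosts would leave infinitely often, and level $\ell+1$ would also receive infinitely many. So level $L$ eventually receives a first guest $p^*$, and we stop at that moment.

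Its host has load $1/(W+1)$, and so lies within $\sigma^L$ of its center and stays. Hence the state is stable. The distance from $p^*$ to its center is at least $\frac{W}{W+1}\sqrt{4+\psi_0}\,\sigma^{L-1}>2.1\sigma^{L-1}$. Since $p^*$ was never a guest before, it was never split. □

### 5.2. Forcing a Play

Fix a play that ends in a stable state with centers $Z^*$, and let $P$ be its number of Pumps. Choose $\gamma\in(0,1)$ so that, in every stable state of the play, each point's second-smallest squared distance to a center exceeds its smallest by at least $\gamma$.

We must supply two things: new centers at prescribed times, and a way to remove the centers at $b$ and $b'$ using only cheap deletions. For the first, we use very light points whose deletion costs act as timers. For the second, we replace $b$ and $b'$ by clouds. A Pump hands these clouds over to a huge number of centers, which Lemma 4.1 then contracts. Every Pump uses the same clouds, so the optimal cost does not grow with $P$.

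*Clouds.* Let $\lambda_d=10^d\lambda$, where $\lambda>0$ is so small that $2\lambda_{P+1}^2\le\gamma$. In fresh dimensions, take a box
$$Q=\{\pm\beta_1\}\times\dots\times\{\pm\beta_S\},\qquad 0<\beta_1<\dots<\beta_S\le\lambda,\qquad\sum_s\beta_s^2=101.$$

Take also a rooted tree of depth $P+1$, in which each node of depth $d-1$ has an even number $M_d$ of children. Label the edges to these children by the vectors $\pm\lambda_de$, where $e$ ranges over $M_d/2$ fresh vectors. Let $\pi(v)$ be the sum of the labels on the path from the root to $v$. Distinct nodes of depth $d$ satisfy
$$\lambda_d\le\|\pi(v)\|\le1.01\lambda_d,\qquad\|\pi(v)-\pi(v')\|^2\ge2\lambda_d^2.\tag{2}$$

Replace each $y\in\{b,b'\}$ by the *cloud* $\{y+u+\pi(v):u\in Q,\ v\text{ a leaf}\}$, with equal weights summing to 1. The clouds and $Y\setminus\{b,b'\}$ are the *main points*. Their squared diameter is less than $\Lambda=\mathrm{diam}(Y)^2+1000$.

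*Gadgets.* The *height* of a point is its squared distance from the span of the main points. A *tick* of weight $w$ is a single point $b+\sqrt\Lambda\,e$, with $e$ fresh.

A *funnel* with base $o$, height $h<\Lambda$ and weight $w$ is built from a binary tree of locations. Its root is $o+\sqrt h\,e$, with $e$ fresh. A node $q$ of height $h_q<\Lambda$ has two children $q\pm\frac12\sqrt{h_q}\,e_q$, with $e_q$ fresh. The children have height $\frac54h_q$. Only the leaves are data points, and they share the weight $w$ equally.

**LEMMA 5.3.** *Consider some funnels with the same $h$ and $w$. Suppose each leaf has exactly one center on its path to the root, and all other centers are orthogonal to the funnels' fresh vectors. Then each leaf strictly prefers the center on its path, and a root costs at least $hw$ to delete.*

*If some of these centers are not roots, the cheapest of them costs at most $hw/2$ to delete. Provided these centers serve only their own leaves, deleting it and recentering replaces two siblings by their parent.*

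PROOF. The offset of a leaf from its center $q$ is orthogonal to all centers. So the leaves below $q$ act as a single point at $q$. Centers outside this funnel are at squared distance at least $h_q$ from $q$.

Let $q'$ be another center in the same funnel, and let $l$ be the lowest common ancestor of $q$ and $q'$. Since $h_q,h_{q'}\ge\frac54h_l$,
$$\|q-q'\|^2=h_q+h_{q'}-\tfrac32h_l\ge\tfrac45h_q,$$
with equality exactly for siblings. A center at depth $j\ge1$ therefore costs at least $\frac45(\frac58)^jhw$ to delete. Equality holds for a deepest center, whose sibling must also be a center. □

*Phases.* The execution will consist of *phases*. It begins with a *collapse* at depth $P+1$. Each Lloyd or Split move then takes one phase. The $j$th Pump takes two, a *jump* followed by a collapse, both at depth $P+1-j$. We also include $k-|Z^*|$ *spare* ticks, which are regarded as gadgets later than every phase.

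Each phase has a small parameter: $1/M_d$ for a collapse at depth $d$, and a gadget weight $w$ otherwise. We first analyze each phase in an *ideal* setting. The gadgets of earlier phases are absent, each point of the present and later gadgets carries a center, and the remaining centers are exactly in their intended positions.

Below, "bounded below" means at least a positive number that does not depend on the parameter of the phase. The points of later gadgets keep their own centers throughout. These centers have deletion costs bounded below, and are too high to attract a main point.

*Lloyd Phase.* The gadget is one tick of weight $w$. Each cloud acts as a single point at $b$ or $b'$, since its offsets are orthogonal to $E$. The state is proper, so the centers of $Z$ have deletion costs bounded below. For small $w$, the tick's center is deleted, and recentering performs the Lloyd move up to an error $O(w)$.

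*Split Phase.* Let $\rho=d(p,Z)$. The gadget is a tick of weight $w$, together with a funnel of base $p$, height $h=0.9\rho^2$ and weight $w$. The clouds again act as single points.

No funnel node attracts a point $y\ne p$, because $d(y,Z)<\|y-p\|$. Nodes other than the root have height above $\rho^2$, so they do not attract $p$ either. The centers of $Z$ have deletion costs bounded below, and the tick's deletion cost is at least $\Lambda w$. By Lemma 5.3, the funnel contracts to its root.

The root then captures $p$, and its deletion cost becomes bounded below. The old center of $p$ keeps its other points. So the tick's center is deleted next, and recentering completes the split up to an error $O(w)$.

*Jump Phase at Depth $d$.* For $y\in\{b,b'\}$, $u\in Q$ and a node $v$ of depth $d$, consider the cloud points $y+u+\pi(v')$ with $v'$ below $v$. Their offsets from their centroid $y+u+\pi(v)$ are orthogonal to all centers of this phase and the next. We may therefore treat them as one point, which we call an *atom*.

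Every atom of the cloud of $b$ is at the same squared distance $h_0=101+\|\pi(v)\|^2$ from $b$. The gadget has one funnel based at each of these atoms, with height $h=h_0+w$ and weight $w$.

No funnel node attracts a main point while the center at $b$ is present. As long as some funnel is unfinished, the atom at its base keeps the deletion cost of this center bounded below. The other centers of $Z$ also have deletion costs bounded below. So all funnels contract to their roots.

The center at $b$ now costs only $w<hw$ to delete, and it is deleted. Each atom of its cloud goes to its own root, which moves to within $O(w)$ of $b+u+\pi(v)$.

In the next iteration, the atom $b'+u+\pi(v)$ is at squared distance $100+O(w)$ from that center. The other new centers are farther away, and every center in $E$ is at squared distance more than 101. So the center at $b'$ loses its cloud and is deleted, all other deletion costs being bounded below. Up to an error $O(w)$, the phase ends with the centers $Z\setminus\{b,b'\}$ and the centers $a+u+\pi(v)$.

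*Collapse Phase at Depth $d$.* After a jump, all centers other than the gadget centers are orthogonal to $g$. So the atoms $b+u+\pi(v)$ and $b'+u+\pi(v)$ act as one point at $a+u+\pi(v)$. These points form the bricks $z+\pi(v)+Q$ with $z=a$, one for each node $v$ of depth $d$. Each point carries a center.

In the initial collapse, the clouds themselves form such bricks, with $z\in\{b,b'\}$. The gadget of this phase consists of two points of a small weight $w_0$, placed at $b$ and $b'$. Thus in both cases there is a data point at $z$ with its own center. We call this center the *sink*.

The centers in $E$ have deletion costs bounded below. Indeed, for a data point in $E$, a brick center over $z$ is farther than $z$ by at least $\lambda_d^2$ in squared distance. The bricks have weight $\mu\le2/M_d$ and edges of length at most $2\lambda<\lambda_d$. By (2), condition (\*) holds for the centers of other bricks and for the centers in $E$. So for large $M_d$, the extension of Lemma 4.1 contracts each brick to one center at $z+\pi(v)$.

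The sink now absorbs the bricks one at a time. To see this, suppose it has absorbed $i$ of them, and let $w'$ be the weight of the data point at $z$. The sink's displacement from $z$ has two parts:

- The labels of depth less than $d$ contribute a vector of norm at most $\lambda_d/9$.
- The labels of depth $d$ contribute a vector of norm at most $\lambda_d\mu\sqrt i/(w'+i\mu)\le\lambda_d\sqrt{\mu/(4w')}$.

For large $M_d$, the displacement is at most $\lambda_d/5$. So the sink is at a distance between $0.8\lambda_d$ and $1.21\lambda_d$ from the centroid of every brick over $z$.

By (2) and the choice of $\lambda$, every other center except the brick's own is at distance at least $\sqrt2\lambda_d$ from that centroid. Hence absorbed bricks stay with the sink, the other bricks keep their centers, and a brick whose center is deleted joins the sink. The data point at $z$ also stays, and keeps the sink's deletion cost bounded below. Brick centers have deletion cost $O(\mu)$, so they are deleted first. When all are gone, the sink is back at $z$, because the labels average to zero.

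It remains to join the phases.

**LEMMA 5.4.** *For every $\xi>0$, the parameters can be chosen so that the gadgets have total weight at most $\xi$ and the following holds. Every execution of greedy deletion ends with one center within $\xi$ of each point of $Z^*$, and one within $\xi$ of each spare tick. This remains true after any number of further Lloyd steps.*

PROOF. Fix the parameters of one phase and of all later phases. The phase has finitely many ideal executions, and none of them recenters an empty set. Let $\kappa>0$ be a lower bound, over these executions, on the following quantities:

- the weight of every set that is recentered;
- every nonzero difference between two deletion costs;
- every nonzero difference between a point's squared distances to two centers.

The ideal executions never divide an atom, or a cloud that is treated as one point. So $\kappa$ does not depend on the branching numbers of the deeper levels of the tree, which belong to earlier phases. The diameter and the total weight of the instance are also bounded independently of these numbers.

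Now restore the earlier gadgets, with total weight at most $\xi'$, and displace the starting centers by at most $\xi'$. If $\xi'$ is small enough in terms of $\kappa$, the deleted center is a valid choice in the ideal setting. So is the assignment of every point outside the restored gadgets. Each new center is then within $O(\xi'/\kappa)$ of its ideal position. This error does not accumulate, because each center is recomputed from its points. By induction, the whole phase follows an ideal execution as closely as we wish. The same argument applies to Lloyd steps from the final stable state.

Choose the weights of the spare ticks first, and then treat the phases from last to first. For each phase, take its parameter small enough to meet three requirements: the ideal analysis applies, the final error is at most half of what the next phase tolerates, and the gadget's total weight is negligible for all later phases. This determines the tolerance $\xi'$ to be met by the earlier phases. In the initial collapse, choose $w_0$ before $M_{P+1}$.

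The initial collapse starts from $C=X$, which is exactly its ideal setting. After the last phase exactly $k$ centers remain, so the procedure stops there. □

### 5.3. The Exponential Lower Bound

**THEOREM 5.5.** *For every $k$, there is an unweighted point set on which greedy deletion has ratio $2^{\Omega(k)}$, even if it is followed by Lloyd's method. Hence its worst ratio with $k$ clusters is $2^{\Theta(k)}$.*

PROOF. We may assume $k\ge2003$. Apply Lemma 5.4 to the play of Lemma 5.2, with $\lambda$ and $\xi$ small. Using $Y$ as the center set gives
$$\Delta_k^2(X)\le202+o(1)\qquad\text{as }\lambda,\xi\to0.\tag{3}$$
In the output, the point $p^*$ alone pays at least
$$24W^{L-2}\cdot4\sigma^{2(L-1)}\ge96\,\sigma^2\,2^{L-2}=2^{\Omega(k)}.$$

To remove the weights, choose them rational and scale them to integers. The analysis applies to the resulting multiset, since the only points with a tied choice of nearest center are gadget points whose assignment is irrelevant.

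Now spread the copies of each point over a tiny ball. While some ball has two centers, the cheapest deletion stays within such a ball. So the procedure first reduces every ball to one center. From then on, the perturbation argument of Lemma 5.4 applies, since it equally tolerates a sufficiently small displacement of the points. □

## 6. THE SEPARATION CONDITION

The instance of Section 5 has optimal cost about 202, before the weights are scaled, and merging any two skeleton points costs at least a constant. This is enough to make it separated.

**THEOREM 6.1.** *Let $\epsilon^2=1-10^{-5}$.*

*(i) For every $k\ge2003$, there is an ε-separated instance on which greedy deletion has ratio $2^{\Omega(k)}$, with or without a final ball step.*

*(ii) For every $R$, there is an ε-separated instance on which the linear-time algorithm has ratio at least $R$ with probability one.*

PROOF. Consider the weighted instance of Theorem 5.5. Merging two skeleton points costs at least half the smaller weight times their squared distance. This is at least 2 if the lighter point is $a$, $b$ or $b'$. If the lighter point has level $\ell\ge1$, it is at least $48W^{\ell-1}\sigma^{2\ell}\ge48\sigma^2$. So $\Delta_{k-1}^2(Y)\ge0.0048$.

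Next we show that $k$ centers gain almost nothing in the dimensions of $Q$. Let $u$ be the $Q$-component of a random cloud point. Suppose a cluster contains a fraction $\alpha>0$ of the cloud points, and that their mean $Q$-component is $m$. By Jensen's inequality and the bound $\cosh t\le e^{t^2/2}$,
$$\alpha\,e^{\|m\|^2/\lambda^2}\le\mathbb E\,e^{\langle m,u\rangle/\lambda^2}\le e^{\|m\|^2/(2\lambda^2)}.$$
Hence $\|m\|^2\le2\lambda^2\ln(1/\alpha)$. Summing over the clusters, any partition into at most $k$ parts costs at least $2(101-2\lambda^2\ln k)$ in these dimensions.

Adding the cost in $E$ gives $\Delta_{k-1}^2(X)\ge202.0048-o(1)$. Together with (3), this proves ε-separation, with enough slack to survive the removal of the weights.

Now consider the ball step. The center of $p^*$ is within $\sigma^{L-1}$ of a center of level $L$, so its ball misses $p^*$. Every other ball lies in the Voronoi region of its own center, and also misses $p^*$. Since $p^*$ was never split, it is the only point of $X$ with a nonzero component along $e_{p^*}$. Each center therefore either stays in place or moves to a point at distance at least $2\sigma^{L-1}$ from $p^*$. This proves (i).

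For (ii), take an instance from (i) with ratio above $R$. Pad it as in Theorem 4.3, adding remote points and raising $k$ equally, until it has at most $2k$ points. Then bring the number of points to $N$ with a tiny ball around a remote point. The optimal costs with $k$ and $k-1$ centers change by arbitrarily little. The algorithm samples every point, and then behaves as in (i). □

## 7. CONCLUSIONS AND DISCUSSION

We have determined the worst-case ratio of greedy deletion with Lloyd steps in terms of $n$, and up to the constant in the exponent in terms of $k$. The ratio is bounded for each $k$, but the bound is exponential, and weak separation does not improve it. Oversampling reduces the ratio to $\Theta(\log^2k)$, which is still worse than that of $k$-means++.

These are worst-case results in high dimension, and we have not optimized any constants. The instance of Section 5 is enormous. Some of this is unavoidable, since by Theorem 3.3 an exponential ratio requires $n\ge2^{2^{\Omega(k)}}$, but our construction is far larger. We leave open the exact tradeoff between $n$ and $k$.

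Lemma 3.2 and Theorem 6.1 show that there is a critical value $\epsilon^*$, with $1/49\le\epsilon^*<1$, below which greedy deletion is a constant-factor approximation and above which it is not. Finding $\epsilon^*$ would tell a user how sharp a drop in the cost curve is needed before the procedure can be trusted.
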